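# A Short Analysis of Tsallis-INF for Decoupled Exploration and Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit multi-armed bandits in which the learner pays the loss of one arm and observes the loss of another. Rouyer and Seldin (2020) proved that their algorithm, Decoupled-Tsallis-INF, has regret $O(\sqrt{KT})$ in the adversarial regime and time-independent regret in the stochastically constrained adversarial regime. We give a short, self-contained proof of both theorems, for the full range of parameters and with constants no larger than the original ones. The proof has one lemma, which holds on every sample path and for every learning rate. It rests on the observation that the probability lost by the explored arm is held by the other arms in the next round, where the regret pays for it. The argument needs no convex conjugates, auxiliary iterates, shifted losses, or multiplicative comparison of distributions.

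**Keywords:** Multi-armed Bandits, Decoupled Exploration and Exploitation, Best of Both Worlds, Tsallis Entropy

## 1. Introduction

In a multi-armed bandit problem a learner picks one of $K$ arms in each of $T$ rounds, and this choice determines both what it pays and what it learns. Avner et al. (2012) separated the two roles. Their learner pays for one arm without seeing its loss, and sees the loss of a second arm for free. They showed that a worst-case adversary can still force regret $\Omega(\sqrt{KT})$, and they gave an algorithm with regret $O(\sqrt{KT\ln K})$.

Rouyer and Seldin (2020) showed that one algorithm can be minimax optimal and also benefit from decoupling on easier data. Their Decoupled-Tsallis-INF builds on Audibert and Bubeck (2009) and Zimmert and Seldin (2021). When the expected losses have fixed gaps $\Delta_i$ to a unique best arm, its regret is $O(K/\Delta_{\min})$ for all $T$. For Tsallis power $2/3$, Jin et al. (2023) sharpened the leading term to $\sqrt{K\sum_{i:\Delta_i>0}\Delta_i^{-2}}$ and allowed several best arms, using a more elaborate regret decomposition. Kim et al. (2026) obtained $O(K/\Delta_{\min})$ with a different algorithm, based on perturbations.

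The main difficulty is to remove the best arm from the stability term of the regret. Following Zimmert and Seldin, Rouyer and Seldin do this in three steps. They pass to an auxiliary unconstrained update. They subtract a random baseline from the loss estimates, which makes some estimates negative. They then prove that, for a small learning rate, the negative estimates raise the weights by at most a constant factor. The simplest treatment of this method that we know is by Lee and Orabona (2025), for ordinary bandits with power $1/2$. It avoids conjugate functions and keeps all three steps.

We replace the three steps by conservation of probability. Our contributions are as follows:

- We prove one pathwise stability inequality that serves both regimes. Its proof is a single application of Taylor's theorem.
- We deduce Theorems 3 and 4 and Corollary 5 of Rouyer and Seldin, including their explicit constants. No result from online learning is used without proof.
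- We need no upper bound on the learning rate. The original proof verifies such a bound through $K^{1/2-\alpha}\le 1$, which requires the power $\alpha$ to be at least $1/2$. Our argument covers the whole stated range $\alpha\in(0,2/3]$.
- For a unique best arm, we obtain the rate of Jin et al. with an explicit constant.

The surrounding steps are known. The regret decomposition is standard (Lattimore and Szepesvári, 2020, Chapter 28; Ito et al., 2024), as is the Taylor expansion of the objective. The self-bounding technique comes from Wei and Luo (2018) and Zimmert and Seldin. The separate treatment of early rounds and the comparison of exponents for $\alpha\le 2/3$ are due to Rouyer and Seldin. What we have not found in earlier work is Lemma 1 and its use to charge the stability of the best arm to the next round.

Section 2 fixes the setting, and Section 3 presents the algorithm and the lemma. Section 4 states the results, Section 5 proves them, and Section 6 compares the proofs.

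## 2. Problem Setting and Notation

There are $K\ge2$ arms. In round $t$ the environment fixes $\ell_t\in[0,1]^K$, possibly at random and depending on the past. Using fresh randomness, the learner draws arms $A_t$ and $B_t$. It pays $\ell_{t,A_t}$ and sees only $\ell_{t,B_t}$. Fix a horizon $T$ and an arm $i^*$ that minimizes $\mathbb E[\sum_{t\le T}\ell_{t,i}]$. The pseudo-regret is

$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i^*})\Big].$$

The *adversarial regime* places no further restriction on the losses. In the *stochastically constrained adversarial regime* (Wei and Luo, 2018), the mean of $\ell_{t,i}-\ell_{t,i^*}$ given the past is a constant $\Delta_i\in[0,1]$. This includes i.i.d. losses. If $p_t$ is the distribution from which $A_t$ is drawn, then

$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\sum_{i\ne i^*}\Delta_i\,p_{t,i}\Big].\tag{1}$$

This identity is the only property of the regime that we use. The best arm is *unique* if $\Delta_{\min}=\min_{i\neq i^*}\Delta_i$ is positive.

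We write $\mathcal P$ for the probability simplex and $e_i$ for its vertices.

## 3. Follow the Regularized Leader with Decoupled Exploration

For $\alpha\in(0,1)$, let

$$\kappa=\frac1{\alpha(1-\alpha)},\qquad H(w)=\kappa\Big(\sum_i w_i^\alpha-1\Big).$$

On $\mathcal P$, the function $-H/\eta_t$ differs from the regularizer of Rouyer and Seldin by a constant, so the following is their algorithm.

> **Algorithm 1: Decoupled-Tsallis-INF**
>
> Set $\tilde L_0=0$. For $t=1,2,\dots$:
>
> 1. Let $p_t$ minimize $F_t(w)=\langle w,\tilde L_{t-1}\rangle-H(w)/\eta_t$ over $\mathcal P$.
> 2. Set $u_{t,i}=p_{t,i}^{1-\alpha/2}$, $\;Z_t=\sum_i u_{t,i}$, and $q_{t,i}=u_{t,i}/Z_t$.
> 3. Exploit $A_t\sim p_t$ and explore $B_t\sim q_t$.
> 4. Set $\tilde\ell_t=(\ell_{t,B_t}/q_{t,B_t})\,e_{B_t}$ and $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.

Every $p_{t,i}$ is positive, because $x^\alpha$ has infinite slope at $0$. Hence $\tilde\ell_t$ is an unbiased estimate of $\ell_t$.

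Round $T+1$ does not affect $\mathcal R_T$, so **in the analysis we set $p_{T+1}=e_{i^*}$** and define $u_{T+1}$ accordingly. We also set $1/\eta_0=0$. The stability and the penalty of round $t\le T$ are

$$\sigma_t=\langle p_t-p_{t+1},\tilde\ell_t\rangle-\big(F_t(p_{t+1})-F_t(p_t)\big),\qquad \pi_t=\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)H(p_t).$$

Let $V_t=\langle p_{t+1},\tilde L_t\rangle-H(p_{t+1})/\eta_t$. Substituting the definitions gives $\langle p_t,\tilde\ell_t\rangle=\sigma_t+\pi_t+V_t-V_{t-1}$. Since $V_0=0$ and $V_T=\tilde L_{T,i^*}$, summing and taking expectations gives

$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T(\sigma_t+\pi_t)\Big].\tag{2}$$

**Lemma 1** *For any $\alpha\in(0,1)$, any $\eta_t>0$, and any $p_{t+1}\in\mathcal P$,*

$$\sigma_t\le\frac{\eta_t}{2}M_t^2,\qquad\text{where}\quad M_t=\min\Big\{Z_t,\ \sum_{i\ne B_t}(u_{t,i}+u_{t+1,i})\Big\}.$$

The proof is in Appendix A. The two entries of the minimum come from two ways of measuring the probability lost by arm $B_t$: at that arm before the update, or at the other arms after it. The second entry has no term for $B_t$. When the best arm is explored, it therefore involves only suboptimal arms.

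## 4. Main Results

From now on Algorithm 1 uses the learning rate $\eta_t=2K^{1/2-\alpha}/\sqrt t$. The first result is Theorem 3 of Rouyer and Seldin without its additive term $1$.

**Theorem 2** *In the adversarial regime, for every $\alpha\in(0,1)$,*

$$\mathcal R_T\le\Big(2+\frac1{2\alpha(1-\alpha)}\Big)\sqrt{KT}.$$

The proof is in Section 5.1. To state the main theorem, define

$$g(y)=(1-\alpha)(\alpha^\alpha y)^{\frac1{1-\alpha}},\qquad b=4+2^{1-\alpha/2}+\frac\kappa2 .$$

**Theorem 3** *Consider the stochastically constrained adversarial regime with a unique best arm, and let $\alpha\in(0,2/3]$. For every integer $n\ge1$,*

$$\mathcal R_T\le(4+\kappa)\sqrt{Kn}+g(b)\sqrt K\sum_{i\ne i^*}\sum_{t=n}^{T-1}\Delta_i^{-\frac{\alpha}{1-\alpha}}\;t^{-\frac1{2-2\alpha}}.\tag{3}$$

*In particular, let $D\ge1$ and $T_0=\lceil 64D/\Delta_{\min}^2\rceil$. With an implied constant depending only on $\alpha$,*

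$$\mathcal R_T=O\Big(\sqrt K\sum_{i\ne i^*}\sum_{t=T_0+1}^{T}\Delta_i^{-\frac{\alpha}{1-\alpha}}\;t^{-\frac1{2-2\alpha}}+\frac{\sqrt{KD}}{\Delta_{\min}}\Big).\tag{4}$$

*For $\alpha\in(1/2,2/3]$, the following time-independent bound holds:*

$$\mathcal R_T\le\sum_{i\ne i^*}C(\alpha)\frac{\sqrt K\,D^{\frac{2\alpha-1}{2\alpha-2}}}{\Delta_i}+\frac{68\sqrt{KD}}{\Delta_{\min}}+13\sqrt K,\tag{5}$$

*where*

$$C(\alpha)=\frac{2-2\alpha}{2\alpha-1}\,8^{\frac{2\alpha-1}{\alpha-1}}\;g\Big(2+2^{1-\alpha/2}\big(c(\alpha)+1\big)+\frac\kappa2\Big),\qquad c(\alpha)=\Big(1-\frac{1-\alpha}4\Big)^{-\frac{2-\alpha}{1-\alpha}}.$$

The proof is in Section 5.2. Bounds (4) and (5) are the two statements of Theorem 4 of Rouyer and Seldin, with the same $C(\alpha)$. Their version of (4) treats $D$ as a constant. The quantity $c(\alpha)$ appears here only to match their statement.

Choosing $n$ directly in (3) gives a cleaner bound.

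**Corollary 4** *For $\alpha=2/3$, the algorithm satisfies $\mathcal R_T\le\frac{17}4\sqrt{KT}$ in the adversarial regime. In the stochastically constrained adversarial regime with a unique best arm, it also satisfies*

$$\mathcal R_T\le73\sqrt{K\sum_{i\ne i^*}\Delta_i^{-2}}.$$

The proof is in Section 5.3. This is the rate of Jin et al. (2023). It implies both gap-dependent bounds in Corollary 5 of Rouyer and Seldin, because for every $D\ge1$,

$$73\sqrt{K\sum_{i\ne i^*}\Delta_i^{-2}}\le8\sqrt{\frac{85K}{\Delta_{\min}}\sum_{i\ne i^*}\frac1{\Delta_i}}\le\sum_{i\ne i^*}\frac{20\sqrt K}{\Delta_i\sqrt D}+\frac{68\sqrt{KD}}{\Delta_{\min}}.$$

The last step is the AM–GM inequality.

## 5. Proofs of the Theorems

Let

$$S_t=\sum_{i\ne i^*}u_{t,i},\qquad Y_t=\sum_{i\ne i^*}p_{t,i}^\alpha .$$

For $r\in(0,1)$ and $w\in\mathcal P$, concavity gives $\sum_i w_i^r\le K^{1-r}$. Together with $p_{t,i^*}^\alpha\le1$, this yields

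$$Z_t\le K^{\alpha/2},\qquad H(p_t)\le\kappa Y_t\le\kappa K^{1-\alpha}.\tag{6}$$

### 5.1. Proof of Theorem 2

Lemma 1 and (6) give $\sigma_t\le\eta_tK^\alpha/2=\sqrt{K/t}$. Hence, for every $n\le T$,

$$\sum_{t=1}^n(\sigma_t+\pi_t)\le\sum_{t=1}^n\sqrt{\frac Kt}+\frac{\kappa K^{1-\alpha}}{\eta_n}\le\Big(2+\frac\kappa2\Big)\sqrt{Kn}.\tag{7}$$

Take $n=T$ and apply (2). ∎

### 5.2. Proof of Theorem 3

If $n\ge T$, then (3) follows from Theorem 2, so assume $n<T$. We use (7) for the first $n$ rounds and bound the remaining rounds in terms of $Y_t$. The assumption $\alpha\le2/3$ gives

$$S_t\le Y_t,\qquad K^{\alpha-1/2}\le K^{(1-\alpha)/2}.$$

**Stability.** We always have $M_t^2\le Z_t^2$. When $B_t=i^*$, we also have $M_t^2\le Z_t(S_t+S_{t+1})$. Thus

$$M_t^2\le\mathbb 1(B_t\ne i^*)\,Z_t^2+\mathbb 1(B_t=i^*)\,Z_tS_t+Z_tS_{t+1}.$$

Given the past, the two events have probabilities $S_t/Z_t$ and $u_{t,i^*}/Z_t\le1/Z_t$. By Lemma 1, (6), and $K\ge2$,

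$$\mathbb E[\sigma_t]\le\frac{\eta_t}2\,\mathbb E\big[(Z_t+1)S_t+Z_tS_{t+1}\big]\le\frac{K^{(1-\alpha)/2}}{\sqrt t}\,\mathbb E\big[(1+2^{-\alpha/2})Y_t+Y_{t+1}\big].$$

**Penalty.** For $t\ge2$, (6) gives

$$\pi_t\le\frac{K^{\alpha-1/2}}2\big(\sqrt t-\sqrt{t-1}\big)\,\kappa Y_t\le\frac{K^{(1-\alpha)/2}}{\sqrt{t-1}}\cdot\frac\kappa4\,Y_t .$$

**Self-bounding.** Sum these two bounds over $n<t\le T$, and count each term $Y_{t+1}$ in round $t+1$. There is no boundary term, since $Y_{T+1}=0$. We obtain

$$\sum_{t=n+1}^T\mathbb E[\sigma_t+\pi_t]\le\frac b2\sum_{t=n+1}^T\frac{K^{(1-\alpha)/2}}{\sqrt{t-1}}\,\mathbb E[Y_t].\tag{8}$$

Write $\mathcal R_T=2\mathcal R_T-\mathcal R_T$. Bound $2\mathcal R_T$ by (2), (7) and (8), and subtract (1), dropping its first $n$ rounds:

$$\mathcal R_T\le(4+\kappa)\sqrt{Kn}+\sum_{t=n+1}^T\sum_{i\ne i^*}\mathbb E\Big[\frac{bK^{(1-\alpha)/2}}{\sqrt{t-1}}\,p_{t,i}^\alpha-\Delta_i\,p_{t,i}\Big].$$

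For $x,y\ge0$ and $\Delta>0$, the weighted AM–GM inequality gives

$$yx^\alpha=\Big(\frac{\Delta x}\alpha\Big)^{\alpha}\Big[\big(\alpha^\alpha y\,\Delta^{-\alpha}\big)^{\frac1{1-\alpha}}\Big]^{1-\alpha}\le\Delta x+g(y)\,\Delta^{-\frac\alpha{1-\alpha}}.$$

Each summand is therefore at most $g(b)\sqrt K\,\Delta_i^{-\frac\alpha{1-\alpha}}(t-1)^{-\frac1{2-2\alpha}}$. This proves (3).

**Matching the original statement.** Take $n=T_0+1$. Then $\sqrt n\le8\sqrt D/\Delta_{\min}+\sqrt2$, which gives (4).

Now let $\alpha\in(1/2,2/3]$. Then $4+\kappa\le17/2$, so the first term of (3) is at most $68\sqrt{KD}/\Delta_{\min}+13\sqrt K$. For the second term, comparison with an integral and $T_0\ge64D/\Delta_i^2$ give

$$\Delta_i^{-\frac\alpha{1-\alpha}}\sum_{t>T_0}t^{-\frac1{2-2\alpha}}\le\Delta_i^{-\frac\alpha{1-\alpha}}\,\frac{2-2\alpha}{2\alpha-1}\,T_0^{\frac{2\alpha-1}{2\alpha-2}}\le\frac{2-2\alpha}{2\alpha-1}\,8^{\frac{2\alpha-1}{\alpha-1}}\,\frac{D^{\frac{2\alpha-1}{2\alpha-2}}}{\Delta_i}.$$

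Finally, Bernoulli's inequality gives $c(\alpha)\ge1+\frac{2-\alpha}4\ge\frac43\ge2^{\alpha/2}$. Hence $b$ is at most the argument of $g$ in $C(\alpha)$. Since $g$ is increasing, (5) follows. ∎

### 5.3. Proof of Corollary 4

The adversarial bound is Theorem 2. For the other bound, note that $\kappa=9/2$, $b<7.84$, and $g(b)=4b^3/27<72$. Put $Q=\sum_{i\ne i^*}\Delta_i^{-2}\ge1$ and $n=\lceil16Q\rceil+1\le18Q$. Since $\sum_{t\ge n}t^{-3/2}\le2/\sqrt{n-1}\le1/(2\sqrt Q)$, inequality (3) gives

$$\mathcal R_T\le\tfrac{17}2\sqrt{18KQ}+36\sqrt{KQ}\le73\sqrt{KQ}.\qquad∎$$

## 6. Discussion

We have derived both guarantees of Decoupled-Tsallis-INF from one pathwise inequality. In the numbering of Rouyer and Seldin, that inequality and the short expectation computation in Section 5.2 replace Lemmas 1, 6, 10 and 11. The penalty takes one line in each regime, in place of their Lemma 7 and the imported Lemma 12.

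The saving comes from letting $p_{t+1}$ remain in the bound for round $t$. Expressing that bound through $p_t$ alone is what leads the earlier proofs to control how fast weights can grow. The self-bounding step does not need this control, because identity (1) sums over all rounds and pays for $p_{t+1}$ as readily as for $p_t$.

Like the original theorem, Theorem 3 assumes a unique best arm, so it does not replace the analysis of several best arms by Jin et al. (2023). We also do not address the conjecture of Rouyer and Seldin that the optimal regret is of order $\sum_{i\ne i^*}1/\Delta_i$.

## Appendix A. Analysis of the Stability Term

**Proof of Lemma 1** The point $p_t$ minimizes $F_t$ and lies in the relative interior of $\mathcal P$, so the derivative of $F_t$ at $p_t$ towards $p_{t+1}$ is zero. On the segment from $p_t$ to $p_{t+1}$, the function $F_t$ is continuous, and it is smooth except possibly at $p_{t+1}$. Taylor's theorem gives a point $\xi$ on this segment, with positive coordinates, such that

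$$F_t(p_{t+1})-F_t(p_t)=\frac{\varepsilon^2}{2\eta_t},\qquad\text{where}\quad\varepsilon=\Big(\sum_i\frac{(p_{t+1,i}-p_{t,i})^2}{\xi_i^{2-\alpha}}\Big)^{1/2}.$$

In particular, $|p_{t+1,i}-p_{t,i}|\le\varepsilon\,\xi_i^{1-\alpha/2}$. Since $\xi_i\le\max\{p_{t,i},p_{t+1,i}\}$, every arm satisfies

$$p_{t,i}-p_{t+1,i}\le\varepsilon\,u_{t,i}\qquad\text{and}\qquad p_{t+1,i}-p_{t,i}\le\varepsilon\,u_{t+1,i}.$$

Write $B=B_t$ and $\delta=p_{t,B}-p_{t+1,B}$. The probability lost by arm $B$ is gained by the other arms, so

$$\delta\le\varepsilon\,u_{t,B}\qquad\text{and}\qquad\delta=\sum_{i\ne B}(p_{t+1,i}-p_{t,i})\le\varepsilon\sum_{i\ne B}u_{t+1,i}.$$

Using $q_{t,B}=u_{t,B}/Z_t$, we get

$$\frac{\delta}{q_{t,B}}=\delta+\frac{\delta}{u_{t,B}}\sum_{i\ne B}u_{t,i}\le\varepsilon\min\Big\{u_{t,B},\ \sum_{i\ne B}u_{t+1,i}\Big\}+\varepsilon\sum_{i\ne B}u_{t,i}=\varepsilon M_t .$$

Finally, since $\ell_{t,B}\in[0,1]$ and $\varepsilon M_t\ge0$,

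$$\sigma_t=\ell_{t,B}\,\frac{\delta}{q_{t,B}}-\frac{\varepsilon^2}{2\eta_t}\le\varepsilon M_t-\frac{\varepsilon^2}{2\eta_t}\le\frac{\eta_t}2M_t^2.\qquad∎$$
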